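\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\uKL}{uKL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for least squares variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
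\maketitle

\begin{abstract}
Least squares variational inference (LSVI) fits an exponential family to a target density through a sequence of linear regressions on simulated points.
Le Fay, Chopin and Barthelmé obtained its rate of convergence by studying the inverse of the empirical Fisher matrix.
We give a short, self-contained proof of their theorem.
We set the regression error to zero whenever that matrix is badly estimated.
For every realisation of the draws, the resulting vector differs from a centred one by at most a constant times the product of two Monte Carlo errors.
The only probabilistic estimate we then need is the variance of a sample mean.
The proof gives explicit constants and a weaker condition on the sample size.
It also dispenses with the two independent samples of the original statement, and so covers the ordinary least squares update used in practice.
\end{abstract}

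\section{Introduction}

This paper is about the convergence of a gradient-free method for variational inference (VI).
The task is to approximate a density $\pi=e^f$, known up to a constant, by solving
\[
\min_{q\in\mathcal{Q}}\ \uKL(q\mid\pi),\qquad
\uKL(q\mid\pi)\coloneqq\int q\log(q/\pi)+\int\pi-\int q,
\]
over an exponential family $\mathcal{Q}$ of unnormalised densities.
Salimans and Knowles~\citep{SK} noticed that the solutions are fixed points of a linear regression of $f$ on the sufficient statistic.
LSVI, due to Le Fay, Chopin and Barthelmé~\citep{LCB}, iterates a damped version of this regression, with $N$ draws at each step.
Their main result~\citep[Theorem 3.3]{LCB} states that, on an event of high probability, the Monte Carlo error adds $\OO(1/N)$ to the bound for exact mirror descent, uniformly in the number of iterations.

The difficulty is that the regression inverts an estimated Fisher information matrix (FIM), which biases the update.
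Analyses of stochastic natural gradient VI based on unbiased gradients~\citep{WG,GHF} therefore do not apply, and the proof in~\citep{LCB} is the only one we know of.
That proof goes through six lemmas.
It controls the FIM with a matrix concentration inequality~\citep{CGT}, and obtains the bias and variance of its inverse from a Neumann series.
It transfers these to the update by assuming that the two sides of the normal equations use independent samples.
It then adapts the results of Hanzely and Richtárik~\citep{HR} to an auxiliary process, in which each sample is conditioned on giving a good FIM estimate.

\subsection{Outline and contributions}

We prove the whole theorem from a single lemma on the residual of the normal equations.
The proof needs no matrix concentration, series expansion, moments of an inverse matrix or auxiliary process, and it quotes no result from optimisation.
Section~\ref{sec:exact} describes the exact iteration.
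Section~\ref{sec:stochastic} states the theorem and the lemma, and identifies the ideas we take from earlier work.
Our statement is somewhat stronger than the original: the two samples may coincide, and the required sample size has an explicit factor $m^2$ in place of $m^3\log^2m$, where $m$ is the dimension of the statistic.
Section~\ref{sec:limitations} discusses the assumptions that remain.
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Exact LSVI}\label{sec:exact}

We keep the setting of~\citep{LCB}.
The statistic $s:\mathcal{X}\to\bbR^m$ has first component $1$, and
\[
q_\eta\coloneqq\exp(\eta^\top s),\qquad Z_\eta\coloneqq\int q_\eta,\qquad \cV\coloneqq\{\eta:Z_\eta<\infty\}.
\]
The set $\cV$ is convex. Writing $\bbE_\eta$ for expectation under $q_\eta/Z_\eta$, define
\[
F_\eta\coloneqq\bbE_\eta[ss^\top],\qquad z_\eta\coloneqq\bbE_\eta[fs],\qquad \phi(\eta)\coloneqq F_\eta^{-1}z_\eta .
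\]
Thus $F_\eta$ is the FIM, and $\phi(\eta)$ is the coefficient of the regression of $f$ on $s$.
The objective is taken to be finite on the family, so that $\int|f|q_\eta<\infty$ for $\eta\in\cV$.

\begin{assumption}[Minimal and regular family]\label{ass:family}
No non-trivial linear combination of the components of $s$ vanishes almost everywhere, and $\cV$ is open.
\end{assumption}

We use one textbook fact about Laplace transforms~\citep[Ch.~2]{Brown}: if $\int|g|q_\eta<\infty$ on an open set, then $\eta\mapsto\int gq_\eta$ is smooth there and may be differentiated under the integral sign.
The moment map $\omega(\eta)\coloneqq\nabla Z_\eta=\int sq_\eta$ therefore has Jacobian $Z_\eta F_\eta\succ0$.
It is injective because $Z$ is strictly convex, so it is a diffeomorphism from $\cV$ onto an open set $\cW$, with inverse $\eta(\cdot)$.
We index densities by either parameter, and set
\[
l(\omega)\coloneqq\uKL(q_\omega\mid\pi),\qquad D(\omega',\omega)\coloneqq\uKL(q_{\omega'}\mid q_\omega).
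\]
If $\eta,\eta'$ correspond to $\omega,\omega'$, then
\begin{equation}\label{eq:D}
D(\omega',\omega)=(\eta'-\eta)^\top\omega'+Z_\eta-Z_{\eta'}\ge0 .
\end{equation}
This is the Bregman divergence of the Legendre transform of $Z$, written $D_{Z^*}$ in~\citep{LCB}.

The two identities below are known; see~\citep{SK,LCB} for the first and~\citep{CT} for the second.
We verify them in Appendix~\ref{app:identities}.

\begin{proposition}\label{prop:identities}
Under Assumption~\ref{ass:family}, for $\omega,\omega',\omega''\in\cW$, with $\eta=\eta(\omega)$ and $\eta'=\eta(\omega')$,
\begin{align}
\nabla l(\omega)&=\eta-\phi(\eta),\label{eq:grad}\\
(\eta-\eta')^\top(\omega'-\omega'')&=D(\omega'',\omega)-D(\omega'',\omega')-D(\omega',\omega).\label{eq:three}
\end{align}
\end{proposition}

The exact LSVI step of size $\varepsilon$ moves $\eta$ to $(1-\varepsilon)\eta+\varepsilon\phi(\eta)$.
By~\eqref{eq:grad}, this point equals $\eta-\varepsilon\nabla l(\omega)$, so the step is one of mirror descent on $l$.
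The usual hypothesis for such steps is the following~\citep{BBT,LFN}; we allow $\mu=0$.

\begin{assumption}[Relative smoothness and convexity]\label{ass:convex}
There are $L>0$ and $\mu\in[0,L]$ such that, for all $\omega,\omega'\in\cW$,
\[
\mu D(\omega',\omega)\le l(\omega')-l(\omega)-\nabla l(\omega)^\top(\omega'-\omega)\le LD(\omega',\omega).
\]
\end{assumption}

\section{The stochastic algorithm and its analysis}\label{sec:stochastic}

\subsection{Convergence of generic LSVI}

Fix $\hat\eta_0=\eta(\omega_0)$ and deterministic step sizes $\varepsilon_t>0$.
Iteration $t$ computes
\begin{equation}\label{eq:lsvi}
\begin{gathered}
\hat F_t=\frac1N\sum_{i=1}^Ns(X_i)s(X_i)^\top,\qquad
\hat z_t=\frac1N\sum_{i=1}^Nf(X_i')s(X_i'),\\
\hat\eta_{t+1}=(1-\varepsilon_t)\hat\eta_t+\varepsilon_t\hat F_t^{-1}\hat z_t .
\end{gathered}
\end{equation}
Given the past, each of $X_{1:N}$ and $X'_{1:N}$ is an i.i.d.\ sample from $q_{\hat\eta_t}/Z_{\hat\eta_t}$.
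\emph{The dependence between the two samples is arbitrary.}
They are independent in~\citep[Theorem 3.3]{LCB}, and equal in ordinary least squares (OLS).

Write $F_t,z_t,\phi_t,\hat\omega_t$ for the values of $F,z,\phi,\omega$ at $\hat\eta_t$.
Let $\omega_t^+\coloneqq\omega((1-\varepsilon_t)\hat\eta_t+\varepsilon_t\phi_t)$ be the exact step from $\hat\omega_t$, and define the events
\[
G_t\coloneqq\left\{\norm{\hat F_t-F_t}\le\tfrac12\norm{F_t^{-1}}^{-1}\right\},\qquad
\cA_k\coloneqq G_0\cap\dots\cap G_k,
\]
with $\cA_{-1}$ the sure event.
What the algorithm does once some $G_t$ has failed plays no role.

\begin{assumption}[Bounded iterates]\label{ass:compact}
For some compact convex $\cW_0\subset\cW$ and every $t\ge0$, the points $\hat\omega_t$ and $\omega_t^+$ are well defined and belong to $\cW_0$ on the event $\cA_{t-1}$.
\end{assumption}

\begin{assumption}[Fourth moment]\label{ass:moment}
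$m_4\coloneqq\sup_{\omega\in\cW_0}\bbE_\omega[f^4]^{1/4}<\infty$.
\end{assumption}

Let $\omega^*\in\cW$ be a minimiser of $l$.
By continuity and compactness, the constants
\[
r\coloneqq\min_{\omega\in\cW_0}\norm{F_\omega^{-1}}^{-1},\qquad
\mu_4\coloneqq\max_{\omega\in\cW_0}\max_i\bbE_\omega[s_i^4]^{1/4},\qquad
\rho\coloneqq\max_{\omega\in\cW_0}\norm{\omega-\omega^*}
\]
are finite, and $r>0$.
The smooth map $\omega(\cdot)$ is Lipschitz on the compact set $\eta(\cW_0)$; call its constant $\Lambda$.
Finally, put
\[
a\coloneqq m\mu_4^2,\qquad b\coloneqq m_4\sqrt a\,(1+a/r).
\]

\begin{theorem}[Convergence rates for LSVI]\label{th:main}
Suppose that Assumptions~\ref{ass:family}, \ref{ass:convex}, \ref{ass:compact} and~\ref{ass:moment} hold, and that $\varepsilon_t\le1/L$ for all $t$.
Define $c_0=1$ and, for $t,k\ge1$,
\[
c_t=\frac{c_{t-1}\varepsilon_{t-1}^{-1}}{\varepsilon_t^{-1}-\mu},\qquad
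C_k=\sum_{t=0}^{k-1}c_t,\qquad
\bar\omega_k=\frac1{C_k}\sum_{t=0}^{k-1}c_t\hat\omega_{t+1}.
\]
(The definition presupposes $\varepsilon_t^{-1}>\mu$ for $t\ge1$, which is automatic if $\mu<L$.)
\begin{enumerate}
\item Let $k\ge0$ and $\delta\in(0,1)$. If $\sqrt N\ge2r^{-1}(k+1)^{1/2}\delta^{-1/2}m\mu_4^2$, then $P(\cA_k)\ge1-\delta$.
\item For all $k,N\ge1$,
\begin{equation}\label{eq:main}
\bbE\left[(l(\bar\omega_k)-l(\omega^*))\one_{\cA_k}\right]
\le\frac{(\varepsilon_0^{-1}-\mu)\uKL(q_{\omega^*}\mid q_{\omega_0})}{C_k}
+\frac{4\Lambda b^2}{r^2N}\sum_{t=0}^{k-1}\frac{c_t\varepsilon_t}{C_k}
+\frac{2\rho ab}{r^2N}.
\end{equation}
\item Take $\varepsilon_t^{-1}=L+\alpha t$ with $\alpha>0$. The weights and the right-hand side of~\eqref{eq:main} behave as follows:
\[
\begin{array}{lll}
\alpha>\mu:&(c_t)\text{ strictly decreasing},&\OO(k^{-\mu/\alpha})+\OO(N^{-1});\\[2pt]
\alpha=\mu:&(c_t)\text{ constant},&\OO(k^{-1})+\OO(\log(k)k^{-1}N^{-1})+\OO(N^{-1});\\[2pt]
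\alpha<\mu:&(c_t)\text{ strictly increasing},&\OO(k^{-\mu/\alpha})+\OO(k^{-1}N^{-1})+\OO(N^{-1}).
\end{array}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains~\citep[Theorem 3.3]{LCB}.
The assumptions are the same, except that we drop the independence of the two samples and require bounded iterates only until the first failure of $G_t$.
The sample size condition there reads
\[
\sqrt N\ge Cr^{-1}(k+1)^{1/2}\delta^{-1/2}m^{1/2}\left(\sqrt{\log m}\,\mu_4\nu+m\log(m)\mu_4^2\right),
\]
for some constant $C$ and a further moment $\nu\ge0$.
With $C=3$ it implies ours when $m\ge2$, since $3\sqrt m\log m\ge2$.
When $m=1$, we have $\hat F_t=F_t=1$ and $\cA_k$ is certain.
Taking $X_i'=X_i$ gives the same guarantees for OLS, which the original theorem leaves out~\citep[Remark 3.6]{LCB}.
\end{remark}

\subsection{The regression error}

The proof turns on three quantities:
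\[
\Delta_t\coloneqq\hat F_t-F_t,\qquad
u_t\coloneqq\hat z_t-\hat F_t\phi_t,\qquad
e_t\coloneqq\begin{cases}\hat F_t^{-1}\hat z_t-\phi_t&\text{on }G_t,\\0&\text{otherwise.}\end{cases}
\]
The vector $u_t$ is the residual of the empirical normal equations at the exact solution $\phi_t$.
It is linear in $(\hat F_t,\hat z_t)$, so it is centred however the two samples are coupled.
The next lemma compares the regression error $e_t$ with the centred vector $F_t^{-1}u_t$.
Here $\bbE_t$ and $P_t$ are conditional on the draws made before iteration $t$.

\begin{lemma}[Linearisation of the regression error]\label{lem:error}
Under Assumptions~\ref{ass:family}, \ref{ass:compact} and~\ref{ass:moment}, on $\cA_{t-1}$, and whether or not $G_t$ occurs,
\begin{equation}\label{eq:pointwise}
\norm{e_t}\le\frac2r\norm{u_t},\qquad
\norm{e_t-F_t^{-1}u_t}\le\frac2{r^2}\norm{\Delta_t}\norm{u_t}.
\end{equation}
Moreover, on $\cA_{t-1}$,
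\begin{equation}\label{eq:moments}
P_t(G_t^c)\le\frac{4a^2}{r^2N},\qquad
\bbE_t\norm{e_t}^2\le\frac{4b^2}{r^2N},\qquad
\norm{\bbE_te_t}\le\frac{2ab}{r^2N}.
\end{equation}
\end{lemma}

The three bounds in~\eqref{eq:moments} give, in order, part~1 of the theorem and the second and third terms of~\eqref{eq:main}.
Since~\eqref{eq:pointwise} also holds outside $G_t$, we never condition on that event, and $u_t$ stays centred.

\begin{remark}
The ingredients have precedents.
The first inequality in~\eqref{eq:pointwise} is a standard step in random-design least squares~\citep{CDL,CM}, and Cohen and Migliorati~\citep{CM} set their estimator (rather than its error) to zero outside an event like $G_t$.
The second is a matrix form of the classical bias calculation for a ratio estimator; for self-normalised importance sampling, Agapiou et al.~\citep{APSS} likewise split on whether the denominator exceeds half its mean.
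The fact that the failure of $G_t$ contributes only $\OO(1/N)$ to the bias is already used in~\citep{LCB}.
On the optimisation side, the three-point argument is that of~\citep{CT,LFN}, while the weights $c_t$ and the comparison with the exact step come from~\citep{HR}, as they do in~\citep{LCB}.
Our contribution is to reduce the stochastic analysis of LSVI to~\eqref{eq:pointwise}.
\end{remark}

\section{Limitations}\label{sec:limitations}

We keep the main hypotheses of~\citep{LCB}, and they are strong.
Relative convexity can fail for non-conjugate targets~\citep{WG}, and Assumption~\ref{ass:compact} is restrictive when $fs$ is unbounded.
The step sizes are deterministic, so rules that adapt them to the current draws are not covered.
We have not tried to optimise the dependence of the constants on $m$ and $r$.

\appendix

\section{Notations}

The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices.
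A quantity multiplied by $\one_A$ is zero outside $A$, even where it is undefined.
We write $x_t\asymp y_t$ when $x_t/y_t$ stays between two positive constants.

\section{Proofs}\label{app:proofs}

\subsection{The gradient and the three-point identity}\label{app:identities}

\begin{proof}[Proof of Proposition~\ref{prop:identities}]
We have $l(\omega(\eta))=\int(\eta^\top s-f-1)q_\eta+\int\pi$.
Its gradient in $\eta$ is $\int s(s^\top\eta-f)q_\eta=Z_\eta F_\eta(\eta-\phi(\eta))$.
The Jacobian of $\omega(\cdot)$ is $Z_\eta F_\eta$, so the chain rule gives~\eqref{eq:grad}.
For~\eqref{eq:three}, substitute~\eqref{eq:D} in the right-hand side.
The values of $Z$ cancel, leaving $(\eta'-\eta)^\top\omega''-(\eta'-\eta)^\top\omega'$.
\end{proof}

\subsection{Bounds on the regression error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
We drop the index $t$, except on $\bbE_t$.
On $G$, the smallest eigenvalue of $\hat F$ is at least half that of $F$, hence at least $r/2$.
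There $\hat Fe=u$, which gives both $\norm{e}\le2\norm{u}/r$ and
\[
e-F^{-1}u=-F^{-1}\Delta e .
\]
This proves~\eqref{eq:pointwise} on $G$.
Outside $G$, we have $e=0$ and $\norm{\Delta}>r/2$, so
\[
\norm{e-F^{-1}u}\le\norm{u}/r\le2\norm{\Delta}\norm{u}/r^2 .
\]

Next, an average of $N$ i.i.d.\ copies of a random vector $Y$ has mean squared error at most $\bbE\norm{Y}^2/N$.
Apply this to $fs$, and to $ss^\top$ with the Frobenius norm, which dominates the spectral norm.
By Cauchy--Schwarz, $\bbE_\omega\norm{s}^4\le a^2$ and $\bbE_\omega\norm{fs}^2\le m_4^2a$ on $\cW_0$. Hence
\[
\bbE_t\norm{\Delta}^2\le\frac{a^2}N,\qquad
\bbE_t\norm{\hat z-z}^2\le\frac{m_4^2a}N,\qquad
\norm{\phi}\le\frac{\norm{z}}r\le\frac{m_4\sqrt a}r .
\]
Since $z=F\phi$, we have $u=(\hat z-z)-\Delta\phi$.
Thus $\bbE_tu=0$, and $\bbE_t\norm{u}^2\le b^2/N$ by the triangle inequality in $L^2$.

The first bound in~\eqref{eq:moments} is now Markov's inequality for $\norm{\Delta}^2$.
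The second follows from the first inequality in~\eqref{eq:pointwise}.
For the third, Cauchy--Schwarz gives
\[
\norm{\bbE_te}=\norm{\bbE_t[e-F^{-1}u]}\le\frac2{r^2}\bbE_t\big[\norm{\Delta}\norm{u}\big]\le\frac{2ab}{r^2N}.\qedhere
\]
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part 1.}
The complement of $\cA_k$ is the union of the events $\cA_{t-1}\cap G_t^c$ for $0\le t\le k$.
By~\eqref{eq:moments}, its probability is at most $4(k+1)a^2/(r^2N)\le\delta$.

\medskip\noindent\emph{Part 2.}
Put $D_t=D(\omega^*,\hat\omega_t)$.
On $\cA_t$, equations~\eqref{eq:grad} and~\eqref{eq:lsvi} give
\[
\nabla l(\hat\omega_t)=\varepsilon_t^{-1}(\hat\eta_t-\hat\eta_{t+1})+e_t .
\]
Apply Assumption~\ref{ass:convex} at $\omega=\hat\omega_t$, to bound $l(\hat\omega_{t+1})$ from above and $l(\omega^*)$ from below.
Using $L\le\varepsilon_t^{-1}$ and then~\eqref{eq:three}, we obtain
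\begin{align*}
l(\hat\omega_{t+1})-l(\omega^*)
&\le\nabla l(\hat\omega_t)^\top(\hat\omega_{t+1}-\omega^*)+\varepsilon_t^{-1}D(\hat\omega_{t+1},\hat\omega_t)-\mu D_t\\
&=(\varepsilon_t^{-1}-\mu)D_t-\varepsilon_t^{-1}D_{t+1}+e_t^\top(\hat\omega_{t+1}-\omega^*).
\end{align*}
The points $\hat\omega_{t+1}$ and $\omega_t^+$ lie in $\cW_0$ and their natural parameters differ by $\varepsilon_te_t$, so $\norm{\hat\omega_{t+1}-\omega_t^+}\le\Lambda\varepsilon_t\norm{e_t}$.
Therefore
\begin{equation}\label{eq:step}
\left\{l(\hat\omega_{t+1})-l(\omega^*)+\varepsilon_t^{-1}D_{t+1}\right\}\one_{G_t}
\le(\varepsilon_t^{-1}-\mu)D_t+\Lambda\varepsilon_t\norm{e_t}^2+e_t^\top(\omega_t^+-\omega^*).
\end{equation}
This inequality holds on all of $\cA_{t-1}$: if $G_t$ fails, then $e_t=0$ and it reads $0\le(\varepsilon_t^{-1}-\mu)D_t$.

The event $\cA_{t-1}$ and the point $\omega_t^+$ are determined before iteration $t$, and $\norm{\omega_t^+-\omega^*}\le\rho$ on that event.
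Let $d_t=\bbE[D_t\one_{\cA_{t-1}}]$, which is finite by compactness.
Integrating~\eqref{eq:step} over $\cA_{t-1}$ and using~\eqref{eq:moments} yields
\[
\bbE\left[(l(\hat\omega_{t+1})-l(\omega^*))\one_{\cA_t}\right]
\le(\varepsilon_t^{-1}-\mu)d_t-\varepsilon_t^{-1}d_{t+1}+\frac{4\Lambda b^2\varepsilon_t+2\rho ab}{r^2N}.
\]
For $t<k$ we may replace $\cA_t$ by the smaller event $\cA_k$ on the left, because $l\ge l(\omega^*)$.
Multiply by $c_t/C_k$ and sum over $0\le t<k$.
As $c_{t+1}(\varepsilon_{t+1}^{-1}-\mu)=c_t\varepsilon_t^{-1}$, the terms in $d_t$ telescope, and their sum is at most $(\varepsilon_0^{-1}-\mu)D_0/C_k$.
The function $l$ is convex on $\cW_0$ by Assumption~\ref{ass:convex}, so Jensen's inequality gives~\eqref{eq:main}.

\medskip\noindent\emph{Part 3.}
Let $p=\mu/\alpha$. For $t\ge1$,
\[
\frac{c_t}{c_{t-1}}=1+\frac{\mu-\alpha}{L-\mu+\alpha t},
\]
which gives the stated monotonicity.
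The logarithm of this positive ratio is $(p-1)/t+\OO(t^{-2})$, and summing gives $c_t\asymp(t+1)^{p-1}$.
Hence $1/C_k=\OO(k^{-p})$ and $\sum_{t<k}c_t\varepsilon_t\asymp\sum_{j=1}^kj^{p-2}$.
The last sum is $\OO(1)$ if $p<1$, $\OO(\log k)$ if $p=1$, and $\OO(k^{p-1})$ if $p>1$.
Substituting in~\eqref{eq:main} gives the three rates.
\end{proof}

\end{document}
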